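\documentclass[10pt]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Lipschitz Stability of LCA Flows for Arbitrary Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Locally Competitive Algorithm (LCA) is an analog network that solves the LASSO problem. This paper proves that, for every finite dictionary of unit-norm atoms, the code produced by LCA is a Lipschitz function of the time-varying input signal, in the supremum norm over an infinite time horizon. Neither restricted isometry nor uniqueness of the solution is assumed. One explicit constant, expressed through determinants of the dictionary, serves for all separable convex penalties that are minimized at zero, including LASSO and non-negative LASSO at every threshold. Consequently the code converges to a single solution whenever the input converges, however slowly, and the solution reached from rest is a globally Lipschitz function of a constant input. The same method bounds the Lipschitz constant of iterative thresholding independently of the number of iterations. The constant for LCA can be exponential in the number $N$ of atoms, and for time-varying inputs this is unavoidable. On incidence matrices of graphs the LASSO solution set is $N$-Lipschitz in the signal, while the worst-case gain of LCA is $2^{\Theta(N)}$.
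\end{abstract}

\section{Introduction}\label{sec:intro}

The LASSO problem \cite{Tib} represents a signal $s$ by a sparse combination of the columns, or atoms, of a dictionary $\Phi$. The Locally Competitive Algorithm of Rozell, Johnson, Baraniuk and Olshausen \cite{Rozell} finds such a representation by letting a network of thresholding nodes evolve in continuous time. It was designed for signals that are noisy and keep changing, and one of its stated goals was a stable code. A basic question is therefore whether two signals that stay close for all time produce codes that stay close for all time.

The answers known so far restrict the dictionary or the trajectory. The input-output analysis in \cite{Rozell} requires the active atoms to remain linearly independent. Balavoine, Rozell and Romberg \cite{BRR} proved that LCA tracks a moving sparse signal under a restricted isometry condition. For a constant signal and an arbitrary dictionary, Tang \cite{Tang} proved that the code approaches the solution set of LASSO and of its non-negative version CLASSO. He asked whether the flow converges when the solution is not unique. Two later developments bear on that question. Centorrino et al.\ \cite{Cen} showed that the firing-rate form of the network is weakly contracting. Qiu, Jiang and Milzarek \cite{QJM} proved convergence of a stochastic discretization for definable objectives, under a summability condition on the noise. Neither result gives a bound, uniform in time, on the effect of a persistent change of input. On the static side, the sensitivity of the LASSO solution is studied in \cite{BBH}, but such results do not say which solution a network picks.

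The difficulty is the kernel of $\Phi$. When the active atoms are dependent, nothing restores the state along certain directions. The active set changes with the signal, so a small input error has unlimited opportunities to push the state along these directions. An energy estimate bounds the resulting drift only by a multiple of $\sqrt t$.

This paper shows that the drift is bounded. Theorem~\ref{thm:main} states that any two flows from rest, with inputs $s,s'$ and codes $a,a'$, satisfy
$$
\sup_{t\ge0}|a(t)-a'(t)|\le\Gamma\,\sup_{t\ge0}|s(t)-s'(t)| .
$$
The constant $\Gamma$ is explicit and depends on $\Phi$ alone. The activation may be the proximal map of any separable convex penalty minimized at zero. The estimate also covers disturbances of the state whose running integral is bounded, such as the error of transmitting the code by spikes. It implies that the flow converges whenever the input converges, with no condition on the rate (Theorem~\ref{thm:asym}). Tang's question is the case of a constant input. Theorem~\ref{thm:lower} shows that the gain of LCA for time-varying inputs can be exponential in $N$, even though the LASSO problem itself has sensitivity at most $N$.

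The proof builds on ideas from other fields. Lipschitz continuity in the supremum norm is known for the play operator and for the normally reflected Skorokhod problem on a polyhedron \cite{KP,DI,Krejci}. The use of a maximum of squared projections as a Lyapunov function comes from that theory; see \cite{Krejci}. Related boundedness results hold for products of finitely many projections or paracontractions \cite{Mesh,VEB,GT}. Bounded sensitivity to cumulative disturbances holds for gradient flows of polyhedral functions \cite{STG}, and fails for general convex functions \cite{SG}. LCA is neither a gradient flow nor a reflected process, and the penalties considered here need not be polyhedral. The new ingredients are a comparison system to which the polyhedral method applies for all these penalties at once, a choice of radii by determinants in place of worst-case angles, and the lower bound.

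Section~\ref{sec:back} collects background on flows and dictionaries. Section~\ref{sec:lca} defines the network and the comparison system. Section~\ref{sec:stab} states the results, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Background}\label{sec:back}

Throughout, $|\cdot|$ is the Euclidean norm and $\one_n$ is the $n$-th coordinate vector. For a function $g$ of time, $\|g\|_t=\sup_{0\le t'\le t}|g(t')|$.

\subsection{Dynamical Systems}

\begin{mydef}\label{def:flow}
Let $F:\R^N\times\R^M\to\R^N$ be globally Lipschitz. Let $s:[0,\infty)\to\R^M$ and $w:[0,\infty)\to\R^N$ be measurable and locally bounded. The flow driven by $(s,w)$ is the unique locally bounded solution of
$$
u(t)=w(t)+\int_0^tF(u(t'),s(t'))\,dt' .
$$
The flow is called ordinary if $w$ is constant, and is said to start from rest if $w\equiv0$.
\end{mydef}

An ordinary flow solves $\dot u=F(u,s)$ with $u(0)=w$. A non-constant $w$ is the initial state plus the running integral of a disturbance.

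\begin{mylemma}\label{lem:max}
Let $V$ be the maximum of finitely many $C^1$ functions $V_i$, and let $y(t)$ be locally Lipschitz. Suppose that for almost every $t$ we have $\frac{d}{dt}V_i(y(t))\le0$ for all $i$ with $V_i(y(t))=V(y(t))$. Then $V(y(t))$ is non-increasing.
\end{mylemma}

A continuous function on $[0,\infty)$ is asymptotically almost periodic if it is the sum of an almost periodic function and a function tending to zero. Two classical theorems will be used.

\begin{mythm}[Fr\'echet \cite{Frechet}]\label{thm:frechet}
A bounded continuous function $g$ on $[0,\infty)$ is asymptotically almost periodic if and only if its translates $g(\cdot+t)$, $t\ge0$, form a relatively compact set in the supremum norm.
\end{mythm}

\begin{mythm}[von Neumann, Halperin \cite{Halperin}]\label{thm:halperin}
Cyclic orthogonal projections onto finitely many affine subspaces of $\R^N$ with a common point converge to the orthogonal projection of the starting point onto their intersection.
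\end{mythm}

\subsection{Dictionaries}

A dictionary is a matrix $\Phi=[\phi_1,\dots,\phi_N]\in\R^{M\times N}$ with $|\phi_n|=1$. The signal space is taken to be the span of the atoms, so that $\Phi$ has rank $M$. This loses nothing, because the network sees only $\Phi^Ts$. Let $L\ge1$ and $\sigma>0$ be the largest and the $M$-th singular values of $\Phi$. Let $K=\ker\Phi$, with orthogonal projection $P$.

\begin{mydef}\label{def:delta}
For $A\subseteq\{1,\dots,N\}$ put $S_A=\sum_{n\in A}\phi_n\phi_n^T$, and put $S=\Phi\Phi^T$. The set $A$ is spanning if $S_A$ is invertible. It is a basis if in addition $|A|=M$. Let $P_A$ be the orthogonal projection of $\R^N$ onto $K_A=\{x\in K: x_n=0\text{ for }n\notin A\}$. Finally,
$$
\Delta=\frac{\sqrt{\det S}}{\min_{B\ \mathrm{basis}}|\det\Phi_B|}.
$$
\end{mydef}

By the Cauchy--Binet formula, $1\le\det S/\det S_A\le\Delta^2$ for every spanning $A$. Also $\Delta$ is at most $\binom NM^{1/2}$ times the ratio of the largest to the smallest $|\det\Phi_B|$ over bases. The next lemma records standard facts about leverage scores.

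\begin{mylemma}\label{lem:lev}
Let $A$ be spanning, $y\in\R^N$ and $f=P_Ay$. Suppose $f_n\ne0$. Then $A'=A\setminus\{n\}$ is spanning, $h=\phi_n^TS_A^{-1}\phi_n$ lies in $(0,1)$, and
\begin{enumerate}
\item $\det S_{A'}=(1-h)\det S_A$;
\item $f_n^2=(1-h)\,(|f|^2-|P_{A'}y|^2)$;
\item $|y_n-f_n|\le\sqrt h\,|y-f|$.
\end{enumerate}
\end{mylemma}

\section{LASSO and LCA}\label{sec:lca}

Consider the problem
\begin{equation}\label{eq:opt}
\min_{a\in\R^N}\ \tfrac12|s-\Phi a|^2+\sum_{n=1}^NC_n(a_n),
\end{equation}
where each $C_n:\R\to\R\cup\{+\infty\}$ is proper, convex, lower semicontinuous and minimized at $0$. LASSO has $C_n(x)=\lambda|x|$. CLASSO adds the constraint $x\ge0$. The elastic net, box constraints and $\ell_p^p$ penalties with $p\ge1$ are also of this form.

\begin{mydef}\label{def:lca}
An activation $T(u)=(T_1(u_1),\dots,T_N(u_N))$ is admissible if each $T_n$ is non-decreasing and $1$-Lipschitz, with $T_n(0)=0$. Put $G=\Phi^T\Phi$ and $W=I-G$. LCA is the system of Definition~\ref{def:flow} with
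$$
F(u,s)=\Phi^Ts-u+WT(u).
$$
Its code is $a=T(u)$.
\end{mydef}

The admissible $T_n$ are exactly the proximal maps of the penalties $C_n$ above \cite{CP}. For CLASSO, $T_n(x)=\max\{x-\lambda,0\}$. For LASSO, $T_n$ is the soft threshold $\mathrm{sign}(x)\max\{|x|-\lambda,0\}$. If $F(u,s)=0$, then $\Phi^T(s-\Phi a)=u-a$ is a subgradient of the penalty at $a$, so $a$ solves (\ref{eq:opt}).

Let $u,u'$ be two flows with the same admissible activation, driven by $(s,w)$ and $(s',w')$. Write
$$
\delta=u-u',\qquad e=s-s',\qquad\omega=w-w',\qquad\xi=\delta-(a-a').
$$
Admissibility gives $\xi=\Theta\delta$, where $\Theta(t)$ is a measurable diagonal matrix with entries $\theta_n(t)\in[0,1]$. Subtracting the two equations gives
\begin{equation}\label{eq:diff}
\frac{d}{dt}(\delta-\omega)=\Phi^Te-G\delta-W\Theta\delta\quad\text{a.e.}
\end{equation}
The activation enters the stability proof only through $\Theta$. This is why the constant does not depend on the penalty.

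The next lemma is a variant of the passage from voltages to firing rates \cite{MF}. It is arranged so that the two kinds of perturbation are treated together.

\begin{mylemma}\label{lem:comp}
Define $q(t)\in\R^M$ and $y(t)\in\R^N$ by $q(0)=0$, $y(0)=0$ and
\begin{equation}\label{eq:comp}
\dot q=-q+e-\Phi\omega,\qquad\dot y=-\xi-\Phi^Tr,\qquad r=\Phi y-q .
\end{equation}
Then, for all $t$,
\begin{equation}\label{eq:rep}
\delta=y-\Phi^Tr+\omega=Wy+\Phi^Tq+\omega ,
\end{equation}
and, for almost every $t$,
\begin{equation}\label{eq:diss}
\ip{(I+G)y}{\dot y}\le-|\dot y|^2+\ip{\Phi^Tq-\omega}{\dot y}-\ip{r}{r+q+\Phi\omega}.
\end{equation}
\end{mylemma}

\section{Stability of LCA Flows}\label{sec:stab}

Inequality (\ref{eq:diss}) makes $|y|^2+|\Phi y|^2$ decrease when $\Phi y$ is large, but it allows growth when $y$ is near $K$. The Lyapunov function below therefore has one further piece for each spanning set.

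\begin{mydef}\label{def:V}
Fix $\eps\ge0$ and put
$$
\varrho_j=4L(1+\sigma^{-1})\,\eps+2\eps\sum_{0\le i<j}2^{-i/2},\qquad j\ge0.
$$
For a spanning set $A$ with $j=N-|A|$, let $R_A=\varrho_j\,(2^j\det S/\det S_A)^{1/2}$. Define
$$
V(y)=\max\Big\{\,|y|^2+|\Phi y|^2,\ \max_{A\ \mathrm{spanning}}\big(|P_Ay|^2+R_A^2\big)\Big\}.
$$
\end{mydef}

\begin{mylemma}\label{lem:V}
If $\|e\|_{t_1}+L\|\omega\|_{t_1}\le\eps$, then $V(y(t))$ is non-increasing on $[0,t_1]$.
\end{mylemma}

The main theorem follows from this lemma.

\begin{mythm}\label{thm:main}
Let $\Phi$ be any dictionary, and put
$$
\Gamma=13\,L^2\,(1+\sigma^{-1})\;2^{(N-M)/2}\,\Delta .
$$
For every admissible activation, any two LCA flows satisfy
$$
|a(t)-a'(t)|\le|u(t)-u'(t)|\le\Gamma\,\big(\|s-s'\|_t+L\,\|w-w'\|_t\big)\quad\text{for all }t\ge0.
$$
\end{mythm}

Comparison with the zero flow shows that bounded inputs give bounded ordinary flows, with a bound independent of the threshold. The theorem also determines the long-time behavior of the network.

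\begin{mythm}\label{thm:asym}
Let the activation be admissible, and let $u$ be an ordinary LCA flow with bounded input $s$.
\begin{enumerate}
\item If $s(t)\to s^*$, then $u(t)$ converges to a zero of $F(\cdot,s^*)$, and $a(t)$ converges to a solution of (\ref{eq:opt}) for $s^*$.
\item If $s(t)-s^*(t)\to0$, where $s^*$ is bounded, measurable and $\tau$-periodic, then $u(t)-u^*(t)\to0$ for a $\tau$-periodic ordinary flow $u^*$ with input $s^*$.
\item If $s$ is asymptotically almost periodic, then so are $u$ and $a$.
\end{enumerate}
Moreover, the solution $a^\infty(s)$ reached from rest under a constant input $s$ satisfies $|a^\infty(s)-a^\infty(s')|\le\Gamma|s-s'|$ for all $s,s'\in\R^M$.
\end{mythm}

No summability of $s(t)-s^*$ is needed in part 1. An input error of size $1/\log t$ cannot keep the code wandering through the solution set.

In networks of accumulator neurons \cite{Acc}, a node sends spikes whose running total follows the integral of its activation. The error made in this way does not accumulate.

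\begin{mycor}\label{cor:spike}
Let the activation be admissible. Suppose that $u$ and $\nu$ are measurable and locally bounded, and that for all $t$
$$
u(t)=u^{(0)}+\int_0^t(\Phi^Ts-u)\,dt'+W\nu(t),\qquad
\max_n\Big|\nu_n(t)-\int_0^tT_n(u_n)\,dt'\Big|\le\kappa .
$$
Then $u$ stays within $\Gamma L^3\sqrt N\,\kappa$ of the ordinary flow with input $s$ and initial state $u^{(0)}$, for all time.
\end{mycor}

The digital counterpart of LCA is iterative thresholding \cite{DDD}. There the factor $2^{(N-M)/2}$ is not needed. The existence of some finite constant in the next theorem is close to the results of \cite{Mesh,VEB,GT}. The point here is its value.

\begin{mythm}\label{thm:ista}
Let $T^0,T^1,\dots$ be admissible activations, and let $0<\eta_k\le L^{-2}$. Consider
$$
a^{k+1}=T^k\big(a^k+\eta_k\Phi^T(s^k-\Phi a^k)\big).
$$
Two runs with the same starting point and with inputs $s^k$, $s'^k$ satisfy
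$$
|a^k-a'^k|\le L\sigma^{-2}\Delta\,\max_{j<k}|s^j-s'^j|\quad\text{for all }k\ge1 .
$$
\end{mythm}

One might hope to replace these constants by a polynomial in $N$ and in the condition numbers of the independent subdictionaries, as in the sensitivity theory of linear programs \cite{CGST}. The last theorem rules this out for LCA. Orient the edges of a connected simple graph. Its \emph{graph dictionary} has one atom $(\one_v-\one_{v'})/\sqrt2$ for each arc $v\to v'$. Its bases are the spanning trees. Total unimodularity of the incidence matrix shows that all bases have the same $|\det\Phi_B|$, so $\Delta^2$ is the number of spanning trees.

\begin{mythm}\label{thm:lower}
\begin{enumerate}
\item Consider any graph dictionary with $N$ atoms. Every linearly independent set of atoms has smallest singular value at least $1/N$. For every $\lambda>0$, the LASSO solution set is $N$-Lipschitz in $s$ for the Hausdorff distance. Furthermore $\Gamma\le26N^22^N$.
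\item For every $m\ge1$ there is a graph dictionary with $N=6m+4$ atoms and the following property. For every $\lambda>0$ there are bounded time-varying inputs $s,s'$ and a time $t_1$ at which their soft-threshold flows from rest satisfy
$$
|a(t_1)-a'(t_1)|\ge(4/3)^m\,\|s-s'\|_{t_1}>0 .
$$
\end{enumerate}
\end{mythm}

The example is modeled on a cascade of switched-capacitor voltage doublers. The common part of the two inputs operates the switches, and their difference is the small voltage being amplified.

\section{Conclusion}\label{sec:concl}

With a separable convex penalty minimized at zero, LCA is a stable encoder on every dictionary. Linear dependence among the active atoms allows the code to remember past inputs, but it does not allow errors to build up without bound. The gain can nevertheless be far larger than the sensitivity of the problem being solved. Over graph dictionaries its worst case is $2^{\Theta(N)}$.

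Two questions remain. The lower bound uses inputs that change in time, so it does not decide whether the map $a^\infty$ for LASSO has a polynomial Lipschitz constant on graph dictionaries. It is also not decided here whether the factor $2^{(N-M)/2}$ can be removed from Theorem~\ref{thm:main}, as it is in Theorem~\ref{thm:ista}. This matters most when $N$ is much larger than $M$.

\appendix

\section{Proofs for Sections \ref{sec:back} and \ref{sec:lca}}

\pf{Proof of Lemma~\ref{lem:max}}
The function $V(y(t))$ is locally Lipschitz. Consider a time at which it and $y$ are differentiable, and an index $i$ that attains the maximum. The non-negative function $V(y(\cdot))-V_i(y(\cdot))$ vanishes at that time, so its derivative vanishes too. Hence $\frac d{dt}V(y(t))\le0$ almost everywhere. \done

\pf{Proof of Lemma~\ref{lem:lev}}
Since $f_n\ne0$, we have $n\in A$. On the coordinates in $A$, the projection $P_A$ equals $I-\Phi_A^TS_A^{-1}\Phi_A$. Thus $g=P_A\one_n$ satisfies $|g|^2=1-h$ and $|\one_n-g|^2=h>0$. Also $f_n=\ip fg\ne0$, so $h<1$.

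Part 1 is the determinant formula for a rank-one update, and it shows that $A'$ is spanning. The space $K_{A'}$ is the orthogonal complement of $g$ in $K_A$. Hence $|f|^2-|P_{A'}y|^2=\ip fg^2/|g|^2$, which is part 2. Finally $y-f\perp g$, so $y_n-f_n=\ip{y-f}{\one_n-g}$. This gives part 3. \done

\pf{Proof of Lemma~\ref{lem:comp}}
The two expressions in (\ref{eq:rep}) agree by the definition of $r$. Using (\ref{eq:comp}) and $r+q=\Phi y$,
\begin{align*}
\frac d{dt}(Wy+\Phi^Tq)&=-W\xi-\Phi^Tr+G\Phi^Tr-\Phi^Tq+\Phi^Te-G\omega\\
&=\Phi^Te-W\xi-G(y-\Phi^Tr+\omega).
\end{align*}
Comparison with (\ref{eq:diff}) shows that the absolutely continuous function $\gamma=\delta-\omega-Wy-\Phi^Tq$ satisfies $\dot\gamma=-G\gamma$. Since $\gamma(0)=0$, this proves (\ref{eq:rep}).

It follows that $\delta-\xi=y+\omega+\dot y$. Therefore
$$
0\le\sum_n\theta_n(1-\theta_n)\delta_n^2=\ip{\xi}{\delta-\xi}=-\ip{\dot y+\Phi^Tr}{y+\omega+\dot y}.
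$$
Rearranging,
$$
\ip y{\dot y}\le-|\dot y|^2-\ip{\omega+\Phi^Tr}{\dot y}-\ip r{\Phi y+\Phi\omega}.
$$
Adding the identity $\ip{Gy}{\dot y}=\ip{\Phi^Tr+\Phi^Tq}{\dot y}$ gives (\ref{eq:diss}). \done

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:ista}}

\pf{Proof of Lemma~\ref{lem:V}}
On $[0,t_1]$ we have $|e-\Phi\omega|\le\eps$, and hence $|q|\le\eps$. Also $|\omega|\le\eps$ and $|\Phi\omega|\le\eps$. By Lemma~\ref{lem:max}, it suffices to show that each piece of $V$ has non-positive derivative when it attains the maximum.

\smallskip
\emph{The first piece.} Suppose that $|y|^2+|\Phi y|^2$ attains the maximum. Compare it with the piece of $A=\{1,\dots,N\}$, for which $P_A=P$ and $R_A=\varrho_0$. This gives
$$
\varrho_0^2\le|y-Py|^2+|\Phi y|^2\le(1+\sigma^{-2})|\Phi y|^2 .
$$
So $|\Phi y|\ge4L\eps$, and $|r|\ge3L\eps$. Since $|\Phi^Tq-\omega|\le2L\eps$, inequality (\ref{eq:diss}) yields
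$$
\tfrac12\tfrac d{dt}\big(|y|^2+|\Phi y|^2\big)\le L^2\eps^2-|r|^2+2\eps|r|\le0 .
$$

\smallskip
\emph{The piece of a spanning set $A$.} Suppose that this piece attains the maximum, and put $f=P_Ay$. Since $\Phi f=0$,
\begin{equation}\label{eq:fdot}
\tfrac12\tfrac d{dt}|f|^2=\ip f{\dot y}=-\sum_n\theta_nf_n\delta_n .
\end{equation}
It is enough to show that $|f_n|\ge|\delta_n-f_n|$ whenever $f_n\ne0$, for then every product $f_n\delta_n$ is non-negative. Fix such an $n$, and take $h$ and $A'$ from Lemma~\ref{lem:lev}.

Comparison with the first piece gives $|y-f|^2+|\Phi y|^2\le R_A^2$. By (\ref{eq:rep}),
$$
\delta_n-f_n=(y_n-f_n)-\ip{\phi_n}{\Phi y}+\ip{\phi_n}{q}+\omega_n .
$$
Lemma~\ref{lem:lev}(3) and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:upper}
|\delta_n-f_n|\le\sqrt h\,|y-f|+|\Phi y|+2\eps\le\sqrt{1+h}\,(R_A+2\eps).
\end{equation}

Next let $j=N-|A|$. By Lemma~\ref{lem:lev}(1),
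$$
R_{A'}=\sqrt{\frac2{1-h}}\;\Big(\frac{2^j\det S}{\det S_A}\Big)^{1/2}\big(\varrho_j+2\eps\,2^{-j/2}\big)
\ge\sqrt{\frac2{1-h}}\;(R_A+2\eps).
$$
Comparison with the piece of $A'$ gives $|f|^2-|P_{A'}y|^2\ge R_{A'}^2-R_A^2$. By Lemma~\ref{lem:lev}(2),
\begin{equation}\label{eq:lower}
f_n^2\ge2(R_A+2\eps)^2-(1-h)R_A^2\ge(1+h)(R_A+2\eps)^2 .
\end{equation}
Inequalities (\ref{eq:upper}) and (\ref{eq:lower}) prove the required bound, so (\ref{eq:fdot}) is non-positive. \done

\pf{Proof of Theorem~\ref{thm:main}}
Fix $t$ and take $\eps=\|e\|_t+L\|\omega\|_t$. Every $\varrho_j$ is at most $\varrho_0+7\eps$, and a spanning set has $N-|A|\le N-M$. By Lemma~\ref{lem:V},
$$
\big(|y(t)|^2+|\Phi y(t)|^2\big)^{1/2}\le V(0)^{1/2}=\max_AR_A\le2^{(N-M)/2}\Delta\,(\varrho_0+7\eps).
$$
Also $|Wy|^2\le|y|^2+|Gy|^2\le L^2(|y|^2+|\Phi y|^2)$. Hence (\ref{eq:rep}) gives
$$
|\delta(t)|\le L\,2^{(N-M)/2}\Delta\,\big(4L(1+\sigma^{-1})+7\big)\eps+2L\eps\le\Gamma\eps .
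$$
The bound on $a-a'$ holds because $T$ is $1$-Lipschitz. \done

\pf{Proof of Theorem~\ref{thm:ista}}
Let $\eps=\max_{j<k}|s^j-s'^j|$ and $R_0=L\sigma^{-2}\eps$. In this proof put $R_A^2=R_0^2\det S/\det S_A$ and
$$
U(y)=\max\Big\{|y|^2,\ \max_{A\ \mathrm{spanning}}\big(|P_Ay|^2+R_A^2\big)\Big\}.
$$
The difference of the two runs starts at $0$ and alternately undergoes two maps. The first is $y\mapsto y^+=y+\eta\Phi^T(e-\Phi y)$, with $|e|\le\eps$ and $0<\eta\le L^{-2}$. The second is $y\mapsto Dy$, with $D$ diagonal and its entries in $[0,1]$. Since $U(0)\le\Delta^2R_0^2$, it suffices to show that neither map increases $U$.

The first map fixes every $P_Ay$. Moreover
$$
|y^+-Py^+|\le(1-\eta\sigma^2)|y-Py|+\eta\sigma^2R_0\le\max\{|y-Py|,R_0\}.
$$
So $|y^+|^2\le\max\{|y|^2,|Py|^2+R_0^2\}\le U(y)$.

For the second map, continuity allows us to assume that $D=\exp(-\Lambda)$ with $\Lambda$ diagonal and non-negative. Follow the solution of $\dot y=-\Lambda y$ for unit time. The piece $|y|^2$ never increases. Suppose that the piece of $A$ attains the maximum, and that $f=P_Ay$ has $f_n\neq0$. Comparison with $|y|^2$ gives $|y-f|\le R_A$, so $|y_n-f_n|\le\sqrt h\,R_A$ by Lemma~\ref{lem:lev}. Comparison with the piece of $A'$ gives $f_n^2\ge(1-h)(R_{A'}^2-R_A^2)=hR_A^2$. Hence $f_ny_n\ge0$ for all $n$, and $\frac d{dt}|f|^2=-2\ip f{\Lambda y}\le0$. Lemma~\ref{lem:max} completes the proof. \done

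\section{Proofs of Theorem \ref{thm:asym} and Corollary \ref{cor:spike}}

\pf{Proof of Theorem~\ref{thm:asym}}
The flow $u$ is bounded, by Theorem~\ref{thm:main} applied to $u$ and the zero flow.

\smallskip
\emph{Part 2, when $s=s^*$.} Apply Lemma~\ref{lem:comp} to the flows $u(\cdot+\tau)$ and $u$. Here $e=0$, $\omega$ is constant, and $q+\Phi\omega=\exp(-t)\Phi\omega$. Adding $\ip{(I+G)\omega}{\dot y}$ to both sides of (\ref{eq:diss}) gives
\begin{align*}
\tfrac12\tfrac d{dt}\ip{(I+G)(y+\omega)}{y+\omega}
&\le-|\dot y|^2-|r|^2+\exp(-t)\big(\ip{G\omega}{\dot y}-\ip r{\Phi\omega}\big)\\
&\le-\tfrac12|\dot y|^2+c\exp(-2t)
\end{align*}
for a constant $c$. So $\dot y$ is square integrable, and $q$ converges. By (\ref{eq:rep}), the difference $\delta(t)=u(t+\tau)-u(t)$ satisfies $\delta(t+j\tau)-\delta(t)\to0$ for each fixed $j$. Summing,
$$
u(t+j\tau)-u(t)-j\,\delta(t)\to0 .
$$
Thus $j\limsup|\delta(t)|\le2\sup|u|$ for every $j$, and so $\delta(t)\to0$.

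Let $p$ be a limit point of the sequence $u(k\tau)$. The map that advances the flow by one period is continuous, so it fixes $p$. The flow $u^*$ starting at $p$ is therefore $\tau$-periodic. Theorem~\ref{thm:main}, applied from time $k\tau$, gives
$$
\sup_{t\ge k\tau}|u(t)-u^*(t)|\le\Gamma L\,|u(k\tau)-p| .
$$
The right side tends to zero along a subsequence, so $u-u^*\to0$.

\smallskip
\emph{Part 2 in general.} Let $\eps_k=\sup_{t\ge k\tau}|s(t)-s^*(t)|$. Restart the flow at time $k\tau$ from $u(k\tau)$, with input $s^*$. The restarted flow stays within $\Gamma\eps_k$ of $u$, and it approaches a $\tau$-periodic flow $u_k^*$. Hence $\limsup_{t\to\infty}|u-u_k^*|\le\Gamma\eps_k$. By periodicity, $\sup|u_k^*-u_l^*|\le\Gamma(\eps_k+\eps_l)$. So $u_k^*$ converges uniformly to a $\tau$-periodic flow $u^*$ with input $s^*$, and $u-u^*\to0$.

\smallskip
\emph{Part 1.} Part 2 applies with every $\tau>0$, so $u(t+\tau)-u(t)\to0$ for every $\tau$. The $1$-periodic flow $u^*$ that $u$ approaches then has every period, and is constant. Its value is a zero of $F(\cdot,s^*)$, and its code solves (\ref{eq:opt}). The assertion about $a^\infty$ follows by letting $t\to\infty$ in Theorem~\ref{thm:main}.

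\smallskip
\emph{Part 3.} Given times $t_k\ge0$, pass to a subsequence along which $u(t_k)$ converges and $s(\cdot+t_k)$ converges uniformly. This is possible by Theorem~\ref{thm:frechet}. By Theorem~\ref{thm:main}, the translates $u(\cdot+t_k)$ and $a(\cdot+t_k)$ are uniformly Cauchy. Theorem~\ref{thm:frechet} now applies to $u$ and to $a$. \done

\pf{Proof of Corollary~\ref{cor:spike}}
The function $u$ is the flow driven by $s$ and
$$
w(t)=u^{(0)}+W\Big(\nu(t)-\int_0^tT(u)\,dt'\Big).
$$
The operator norm of $W$ is at most $L^2$, so $|w(t)-u^{(0)}|\le L^2\sqrt N\kappa$. Apply Theorem~\ref{thm:main}. \done

\section{Proof of Theorem \ref{thm:lower}}

\pf{Proof of part 1}
Regard $x\in\R^N$ as a flow on the graph, with divergence $\sqrt2\,\Phi x$. Call $x$ acyclic if it has no cycle that is directed once every arc is oriented by the sign of $x$. An acyclic flow is a sum of flows along paths from sources to sinks. Each arc therefore carries at most the total supply, which is $\|\Phi x\|_1/\sqrt2$ in vertex coordinates. There are at most $N+1$ vertices, so
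\begin{equation}\label{eq:acyclic}
|x|\le\sqrt{N(N+1)/2}\;|\Phi x|\le N|\Phi x|\quad\text{for acyclic }x.
\end{equation}
An independent set of atoms is a forest, and every flow supported on a forest is acyclic. This proves the first assertion and shows that $\sigma\ge1/N$. Together with $L^2\le N$ and $\Delta^2\le2^N$, it gives the bound on $\Gamma$.

Now let $a$ solve LASSO for $s$, and let $a'$ be the solution for $s'$ nearest to $a$. Monotonicity of the subdifferential gives $|\Phi(a-a')|^2\le\ip{s-s'}{\Phi(a-a')}$, so $|\Phi(a-a')|\le|s-s'|$. By (\ref{eq:acyclic}), it remains to show that $a'-a$ is acyclic.

If it is not, there is a nonzero $g\in K$ with each $g_n$ between $0$ and $a'_n-a_n$. Convexity in each coordinate gives
$$
\|a+g\|_1+\|a'-g\|_1\le\|a\|_1+\|a'\|_1 .
$$
Optimality of $a$ gives $\|a+g\|_1\ge\|a\|_1$. So $a'-g$ is a solution for $s'$ that is nearer to $a$, a contradiction. \done

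\medskip
For part 2, the first step is to show that LCA can be made to execute any sequence of certain projections on the difference of two flows. Let $\Pi_{n,e}$ be the orthogonal projection of $\R^N$ onto $\{x:\Phi x=e,\ x_n=0\}$.

\begin{mylemma}\label{lem:real}
Suppose that no two atoms are parallel and that any $N-1$ atoms span $\R^M$. Let $x$ be obtained from $0$ by a nonempty finite sequence of projections $\Pi_{n,e}$ with $|e|\le1$. For all $\lambda,\kappa>0$ there are $\eps,t_1>0$ and bounded inputs with $\|s-s'\|_{t_1}\le\eps$ whose soft-threshold flows from rest satisfy
$$
|a(t_1)-a'(t_1)-\eps x|\le\kappa\eps .
$$
\end{mylemma}

\pf{Proof}
Consider (\ref{eq:diff}) with $\omega=0$, constant $e$ and $\Theta=\one_n\one_n^T$. With $A=\{1,\dots,N\}\setminus\{n\}$, it reads
$$
\dot\delta_A=\Phi_A^T(e-\Phi_A\delta_A),\qquad\dot\delta_n=-\delta_n+\ip{\phi_n}{e-\Phi_A\delta_A}.
$$
Since $A$ is spanning, $\Phi_A\delta_A\to e$ and $\delta_n\to0$, while $P_A\delta$ stays constant. Hence $\delta(t)\to\Pi_{n,e}\delta(0)$, uniformly on bounded sets of initial values.

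Assign to each projection in the sequence a \emph{dwell interval}, on which $e(t)$ and $\Theta(t)$ take the corresponding values. If these intervals are long enough, the solution of (\ref{eq:diff}) from $0$ ends within $\kappa/2$ of $x$. Insert before each dwell interval a \emph{gap}, on which $e(t)=0$ and $\Theta(t)$ is an arbitrary diagonal matrix with entries in $[0,1]$. If the gaps are short enough, the solution ends within $\kappa$ of $x$, whatever $\Theta$ does in them. Let $t_1$ be the final time.

Next we construct a flow $u$ from rest such that, on each dwell interval with index $n$,
\begin{equation}\label{eq:dwell}
u_n=0,\qquad|u_l|\ge2\lambda\quad(l\ne n).
\end{equation}
No two atoms are parallel, so there are vectors $\rho_n\perp\phi_n$ with
$$
|\ip{\phi_l}{\rho_n}|\ge2\lambda+2\lambda\sqrt N\,t_1\quad\text{for all }l\ne n.
$$
For $v\in K$, put $\rho(t,v)=\rho_n-v_n\phi_n$ on the dwell intervals with index $n$. Put $\rho(0,v)=0$, and interpolate linearly in $t$ across the gaps. Solve
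$$
\dot v=-P\big(u-T(u)\big),\qquad u=v+\Phi^T\rho(t,v),\qquad v(0)=0 .
$$
The soft threshold satisfies $|u-T(u)|\le\lambda\sqrt N$. Hence $|v|\le\lambda\sqrt N\,t_1$, and (\ref{eq:dwell}) follows. Since $Pu=v$ and $PW=P$, we have $P(\dot u+u-WT(u))=0$. So $\dot u+u-WT(u)=\Phi^Ts$ for a bounded measurable $s$ on $[0,t_1]$. Thus $u$ is the flow from rest with input $s$.

Finally choose $0<\eps<\lambda/\Gamma$ and put $s'=s-\eps e(t)$. Set both inputs to zero after $t_1$. By Theorem~\ref{thm:main}, $|u-u'|<\lambda$. By (\ref{eq:dwell}), on a dwell interval the two flows lie in the same linear piece of $T$, so we may take $\Theta=\one_n\one_n^T$ there. It follows that $|\delta(t_1)-\eps x|\le\kappa\eps$. If $n$ is the last index, then $a-a'=(I-\one_n\one_n^T)\delta$ at time $t_1$, and $x_n=0$. The lemma follows. \done

\pf{Proof of part 2}
Take vertices $O,F_1,\dots,F_{m+1}$. For $1\le j\le m$, add the arcs $F_j\to F_{j+1}$ and $F_{j+1}\to O$. For $1\le j\le m+1$, add a directed path of four arcs from $F_j$ to $O$, through three new vertices. The graph has $6m+4$ arcs. It is simple and every arc lies on a cycle, so Lemma~\ref{lem:real} applies.

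Let $X\subset\R^N$ be the space of flows from $F_1$ to $O$, of any value. It has coordinates $(i_0,p_1,i_1,\dots,p_m,i_m)$, where:
\begin{itemize}
\item the value of the flow is $i_0$;
\item the arc $F_j\to F_{j+1}$ carries $p_j$, and the arc $F_{j+1}\to O$ carries $p_j-i_j$;
\item the path from $F_j$ carries $i_{j-1}-p_j$ for $j\le m$, and the path from $F_{m+1}$ carries $i_m$.
\end{itemize}
Let $X_j$ be the space of \emph{tails} $(i_j,p_{j+1},i_{j+1},\dots,i_m)$. Give it the positive definite form $Q_j$ defined by
$$
Q_m=4i_m^2,\qquad Q_{j-1}=4(i_{j-1}-p_j)^2+p_j^2+(p_j-i_j)^2+Q_j .
$$
Then $|x|^2=Q_0$ on $X=X_0$. The two equations $p_k=0$ and $p_k=i_k$ will be called the \emph{switches} of stage $k$. Each says that one arc carries no flow.

Consider the projections $\Pi_{n,e}$ with $e=c\,(\one_{F_1}-\one_O)/\sqrt2$ and $|c|\le1$. They project onto $\{x\in X:i_0=c,\ x_n=0\}$. Let $\calR\subset X$ be the closure of the set of points obtained from $0$ by finitely many of them. The set $\calR$ is invariant under these projections. It is bounded, and hence compact, by Lemma~\ref{lem:real} and Theorem~\ref{thm:main}.

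For a set $B$ of switches of stages greater than $j$, let $\Pi_j(B,c)$ be the $Q_j$-orthogonal projection of $X_j$ onto the affine subspace on which $i_j=c$ and the equations in $B$ hold.

\smallskip
\emph{Claim.} Let $0\le j\le m$ and $|c|\le(4/3)^j$, and let $B$ be as above, with $B\ne\emptyset$ if $j=0$. If $\zeta\in X_j$ is the tail of a point of $\calR$, then so is $\Pi_j(B,c)\zeta$.

\smallskip
For $j=0$ this is Theorem~\ref{thm:halperin}. Let $j\ge1$, and assume the claim for $j-1$.

Let $Y\subseteq X_j$ be the subspace on which $B$ holds, and let $Y_0=Y\cap\{i_j=0\}$. Let $\beta\in Y$ be the vector with $i_j=1$ that is $Q_j$-orthogonal to $Y_0$, and put $\ell=Q_j(\beta)>0$. If $\zeta_0$ is the $Q_j$-projection of $\zeta$ onto $Y_0$, then
$$
\Pi_j(B,c)\zeta=\zeta_0+c\beta .
$$

Embed $Y_0$ in $X_{j-1}$ by setting $i_{j-1}=p_j=0$. The subspace of $X_{j-1}$ on which $B$ holds is the $Q_{j-1}$-orthogonal sum of $Y_0$ and the three-dimensional space $Z$ of vectors $(i,p,o\beta)$. In the coordinates $(i,p,o)$, the form on $Z$ is
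\begin{equation}\label{eq:Z}
4(i-p)^2+p^2+(p-o)^2+\ell o^2 .
\end{equation}
The first three terms of $Q_{j-1}$ vanish on $Y_0$. So any element of $X_{j-1}$ with tail $\zeta$ has $Y_0$-component $\zeta_0$.

Fix $b$ with $|b|\le(4/3)^{j-1}$. Starting from a point of $\calR$ with tail $\zeta$, use the induction hypothesis to apply alternately
$$
\Pi_{j-1}\big(B\cup\{p_j=0\},-b\big)\qquad\text{and}\qquad\Pi_{j-1}\big(B\cup\{p_j=i_j\},b\big).
$$
Both maps preserve the component $\zeta_0$. In $Z$ they project onto the lines $\{(-b,0,o)\}$ and $\{(b,o,o)\}$ respectively. Minimizing (\ref{eq:Z}) shows that one round acts by
$$
(b,o,o)\mapsto(-b,0,o')\mapsto(b,o'',o''),\qquad o'=\frac{\ell\,o}{1+\ell},\qquad o''=\frac{8b+\ell\,o'}{5+\ell}.
$$
The map $o\mapsto o''$ is a strict contraction. Its fixed point is
$$
o^*=\frac{8b}{5+\ell/(1+\ell)} .
$$
The denominator is less than $6$. So for $|c|\le(4/3)^j$ we can choose an allowed $b$ with $o^*=c$. This produces points of $\calR$ whose tails in $X_j$ converge to $\zeta_0+c\beta$. Compactness of $\calR$ proves the claim.

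\smallskip
Take $j=m$, $B=\emptyset$ and $c=(4/3)^m$. Then $\calR$ contains a point with $i_m=(4/3)^m$, and its norm is at least $2(4/3)^m$. Hence finitely many projections lead from $0$ to a point $x$ with $|x|>(4/3)^m$. Apply Lemma~\ref{lem:real} with $\kappa=|x|-(4/3)^m$. It gives
$$
|a(t_1)-a'(t_1)|\ge(4/3)^m\eps\ge(4/3)^m\|s-s'\|_{t_1}.
$$
The two inputs differ on $[0,t_1]$, because the two codes differ at $t_1$. \done

\end{document}
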